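\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\def\A{\mathcal A}
\def\B{\mathcal B}
\def\V{\mathcal V}
\def\R{\mathbb R}
\def\C{\mathbb C}
\def\E{\mathbb E}
\def\ep{\epsilon}
\def\bu{\mathbf u}
\def\bv{\mathbf v}
\def\ex{\mathsf e}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\artanh}{artanh}

\title{The least possible bias in low rank recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Non-convex rank penalties are used because they avoid the shrinking bias of the nuclear norm. We determine how close to unbiased any method can be when a rank $K$ matrix is observed through a fixed non-injective operator in Gaussian noise of variance $\nu^2$. Under a restricted isometry condition, the least possible bias on matrices with $K$th singular value at least $s$ is $\exp(-(\frac{\pi^2}{8}+o(1))\Delta^2/\nu^2)$ as $\nu\to0$. Here $\Delta$ is the distance, in measurement space, from these matrices to those of lower rank. Every smaller exponent is reached by estimators that asymptotically attain the Cram\'er--Rao bound. If one estimator has to serve all $s$, the sharp constant drops from $\pi^2/8$ to $1/2$. We also give an explicit estimator whose bias is exponentially small at a fixed noise level, with constants independent of the dimensions and of the condition number of the matrix.
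\end{abstract}

\section{Introduction}

Let $R_K$ be the set of real $n_1\times n_2$ matrices of rank at most $K$, where $1\le K\le\min(n_1,n_2)$. We want to estimate $X_0\in R_K$ from
\begin{equation}\label{model}
b=\A X_0+\ep,\qquad \ep\sim N(0,\nu^2I_m),
\end{equation}
where the linear operator $\A$ and the noise level $\nu$ are known. In the cases of interest $m$ is much smaller than $n_1n_2$, so $\A$ has a kernel. We write $\|\cdot\|$ for the Euclidean norm of a vector, the Frobenius norm of a matrix and the operator norm of an operator such as $\A$.

Carlsson, Gerosa and Olsson \cite{CGO} proposed an unbiased approach to this problem, based on quadratic envelopes of rank penalties. They gave conditions under which the minimizer of their functional is the \emph{best rank $K$ solution} $X_B$, which minimizes $\|\A X-b\|$ over $R_K$. The optimization side of the subject has since advanced considerably, see e.g.~\cite{OGC,MZ}. This paper concerns the statistical side: how small can the bias be made, by any method at all?

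\subsection{Shrinking bias and statistical bias}

The nuclear norm reduces the large singular values along with the small ones, and $X_B$ avoids this effect. The experiments in \cite{CGO} address a stronger property. They keep $\A$ and $X_0$ fixed, average the estimate $\hat X$ over the noise, and indicate that
\[
\B(X_0)=\E_{X_0}\hat X-X_0
\]
vanishes. We call $\B$ the bias. All expectations below are taken with $\A$ fixed.

Non-linear least squares estimators typically have a bias of order $\nu^2$ \cite{Box}. Moreover, a kernel of $\A$ prevents any estimator of finite variance from being exactly unbiased. This is known from Cram\'er--Rao and Barankin type bounds, see \cite{BE} for sparse vectors and \cite{TN} for matrices, and we recall the reason in Section \ref{sec:entire}. The question is therefore a quantitative one.

\subsection{The oracle solution}\label{sec:oracle}

A small bias is of little use if it comes with a large variance, so we need a benchmark. Let $X_0$ have rank $K$ and let $T$ be the tangent space of $R_K$ at $X_0$, of dimension $d=K(n_1+n_2-K)$. With $\A_T^+$ the pseudoinverse of $\A$ restricted to $T$, put
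\[
X_{or}=X_0+\A_T^+\ep .
\]
This is the least squares solution available to an oracle who knows $T$. It has mean $X_0$, and its mean squared error is the constrained Cram\'er--Rao bound \cite{TN}.

Consider a family of estimators $(\hat X_\nu)_{0<\nu\le1}$, with values of any rank. We call it \emph{stable} if $\E_X\|\hat X_\nu\|^2$ is bounded on bounded subsets of $R_K$, uniformly in $\nu$. We call it \emph{efficient} if
\[
\sup_{X\in R_K}\E_X\|\hat X_\nu-X\|^2\le C\nu^2\quad\text{and}\quad \|\hat X_\nu-X_{or}\|_{L^2}=O(\nu^2)
\]
for every $X_0$ of rank $K$. An efficient family is stable, and it agrees with the oracle up to an error of lower order than that of the oracle itself. The \emph{bias exponent} of a family at $X$ is
\[
\ex(X)=\liminf_{\nu\to0}\ -\nu^2\log\|\B_\nu(X)\|.
\]

\subsection{Restrictions on $\A$}

We assume throughout that there are $0<\alpha\le\beta$ with
\begin{equation}\label{rip}
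\alpha\|H\|^2\le\|\A H\|^2\le\beta\|H\|^2,\qquad H\in R_{2K}.
\end{equation}
The sharp results need $\beta<2\alpha$, which up to scaling is the restricted isometry condition $\delta_{2K}<1/3$. This follows from the hypotheses $\|\A\|<1$ and $\delta^-_{2K}<1/2$ used for the fixed rank problem in \cite{CGO}. It also holds with high probability for a Gaussian operator with $m\ge Cd$ \cite{CP}.

The operator enters the answer through the single number
\[
\ell=\min\{\|\A H\|:\ \rank H\le 2K-1,\ \sigma_1(H)=1\},
\]
which satisfies $\alpha\le\ell^2\le\beta$. To interpret it, set
\[
S_s=\{X\in R_K:\sigma_K(X)\ge s\},\qquad \varrho(x)=\dist(x,\A R_{K-1}).
\]
If $X\in R_K$ and $X'\in R_{K-1}$, then $\sigma_1(X-X')\ge\sigma_K(X)$. Hence
\begin{equation}\label{rho}
\varrho(\A X)\ge\ell\,\sigma_K(X).
\end{equation}
The curves in Section \ref{sec:lower} show that the distance $\Delta$ between $\A S_s$ and $\A R_{K-1}$ is exactly $\ell s$.

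\subsection{Key contributions}

Our main result identifies the best bias exponent on $S_s$.

\begin{theorem}\label{main}
Suppose that $\beta<2\alpha$ and $\ker\A\neq\{0\}$, and let $s>0$.
\begin{itemize}
\item[(a)] Every stable family satisfies $\inf_{X\in S_s}\ex(X)\le\frac{\pi^2}{8}\ell^2s^2$.
\item[(b)] For every $c<\frac{\pi^2}{8}$ there is an efficient family with $\ex(X)\ge c\,\ell^2s^2$ for all $X\in S_s$.
\end{itemize}
\end{theorem}

Thus efficiency costs nothing in the exponent. Note also that $\pi^2/8\approx1.23$ exceeds $1/2$. For the worst matrices in $S_s$, the noise carries $b$ close to $\A R_{K-1}$ with probability about $\exp(-\ell^2s^2/2\nu^2)$. The optimal bias is exponentially smaller than the probability of this failure, so even the errors made on such rare events have to cancel on average.

The estimators in (b) depend on $s$. The next theorem gives the exact price of not knowing it.

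\begin{theorem}\label{adaptive}
Suppose that $\beta<2\alpha$ and $\ker\A\neq\{0\}$.
\begin{itemize}
\item[(a)] Every stable family satisfies $\inf_{\rank X=K}\ex(X)/\sigma_K(X)^2\le\frac12\ell^2$.
\item[(b)] For every $c<\frac12$ there is an efficient family with $\ex(X)\ge c\,\ell^2\sigma_K(X)^2$ for all $X$ of rank $K$.
\end{itemize}
\end{theorem}

These two theorems are asymptotic in $\nu$ for fixed $\A$, and their estimators come from existence theorems. If we give up the sharp constants, we get an explicit estimator and bounds that hold at a fixed noise level.

\begin{theorem}\label{concrete}
There are $c,C>0$, depending only on $\alpha$ and $\beta$, for which the following holds.
\begin{itemize}
\item[(a)] If $\ker\A\ne\{0\}$ and $s\ge\nu\sqrt d$, then every estimator with mean squared error at most $s^2$ on $R_K$ has $\sup_{S_s}\|\B\|\ge s\exp(-Cs^2/\nu^2)$.
\item[(b)] There is an estimator with mean squared error at most $C\nu^2d$ on $R_K$ such that, whenever $\sigma_K(X_0)\ge C\nu\sqrt d$,
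\[
\|\B(X_0)\|\le\nu\exp\Big(-c\,\frac{\sigma_K(X_0)^2}{\nu^2}\Big),\qquad
\|\hat X-X_{or}\|_{L^2}\le\frac{C\nu^2d}{\sigma_K(X_0)}.
\]
\end{itemize}
\end{theorem}

To our knowledge, earlier work gives neither the sharp constants nor an exponentially small bias for a fixed compressive operator. Debiased low rank estimators such as those of \cite{CFMY} aim at a bias that is negligible compared with the standard deviation. For smooth functionals of a Gaussian mean, the iterated bootstrap reduces the bias to any fixed power of $\nu$ \cite{KZ}. In the other direction, \cite{Jung,DS} bound from below the variance of sparse estimators with a prescribed or bounded bias.

Several of our tools are borrowed. Splitting a Gaussian observation in two and estimating a Taylor polynomial without bias is classical \cite{Nem}, and the use of imaginary noise is due to Stefanski \cite{Ste}. Lemma \ref{planar}(b) is a local form of Hardy's uncertainty principle. The estimators in Theorems \ref{main} and \ref{adaptive} are built with the $L^2$ theorems of H\"ormander, Skoda and Ohsawa--Takegoshi.

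Sections \ref{sec:entire} and \ref{sec:explicit} prove Theorem \ref{concrete}. Section \ref{sec:plane} solves an extremal problem for subharmonic functions, which is where $\pi^2/8$ comes from. Sections \ref{sec:lower} and \ref{sec:upper} lift its solution to matrices, giving parts (a) and (b) of the two sharp theorems.

\section{The bias as an entire function}\label{sec:entire}

Extend $\A$ to complex matrices by linearity. Let $\hat X$ be square integrable when the ground truth is some real matrix $X^\circ$. Then
\[
\B(X)=(2\pi\nu^2)^{-m/2}\int\hat X(b)\,e^{-(b-\A X)^T(b-\A X)/2\nu^2}\,db-X
\]
is an entire function of the complex matrix $X$. Indeed, the ratio of the complex density to the density at $X^\circ$ has $L^2$ norm $\exp(\|\A(X-X^\circ)\|^2/2\nu^2)$. The Cauchy--Schwarz inequality thus gives
\begin{equation}\label{growth}
\|\B(X)\|\le\big(\E_{X^\circ}\|\hat X-X^\circ\|^2\big)^{1/2}e^{\|\A(X-X^\circ)\|^2/2\nu^2}+\|X-X^\circ\|.
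\end{equation}
The integral depends on $X$ only through $\A X$, so
\begin{equation}\label{kernel}
D\B(X)N=-N,\qquad N\in\ker\A .
\end{equation}
If $\B$ vanished on $R_K$, then $D\B(0)$ would vanish on all rank one matrices, and hence identically. By \eqref{kernel} this forces $\ker\A=\{0\}$. Our lower bounds are quantitative versions of this argument.

\begin{proof}[Proof of Theorem \ref{concrete}(a)]
Let $(\bu,U)$ and $(\bv,V)$ be matrices with $K$ orthonormal columns, and put $X_*=4sUV^T$. Consider the matrices $H=(\bu+\bu')(\bv+\bv')^T$ with $\|\bu'\|,\|\bv'\|\le1/2$. For each of them, $X_*+sxH\in S_s$ when $x\ge4$.

Every $\bu'\bv'^T$ is a signed sum of four such matrices. Applying \eqref{kernel} to the singular value decomposition of a unit $N\in\ker\A$, we find an $H$ with $\|D\B(X_*)H\|\ge1/(16\sqrt d)$.

Let $f(z)=\B(X_*+szH)/s$. By \eqref{growth} we have $\|f\|\le e^{Cs^2/\nu^2}$ for $|z|\le10$. On $[4,8]$ we have $\|f\|\le\tau$, where $\tau=\sup_{S_s}\|\B\|/s\le1$. The two-constants theorem and Cauchy's estimate give $1/(16\sqrt d)\le\|f'(0)\|\le\tau^{\omega}e^{Cs^2/\nu^2}$ with an absolute constant $\omega>0$. The claim follows since $d\le s^2/\nu^2$.
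\end{proof}

\section{Debiasing the best rank $K$ solution}\label{sec:explicit}

We first fix a chart. Let $X_1$ be real of rank $K$, with tangent space $T_1$ and $s_1=\sigma_K(X_1)$. Choose orthonormal bases in which $X_1=\left(\begin{smallmatrix}\Sigma&0\\0&0\end{smallmatrix}\right)$, so that $T_1=\{H:H_{22}=0\}$. For complex $H\in T_1$ with $\|H\|\le s_1/2$, set
\begin{equation}\label{chart}
\varphi(H)=\begin{pmatrix}0&0\\0&H_{21}(\Sigma+H_{11})^{-1}H_{12}\end{pmatrix},\qquad\Gamma(H)=X_1+H+\varphi(H).
\end{equation}
Then $\|\varphi(H)\|\le\|H\|^2/s_1$ and $\Gamma(H)$ has rank $K$. Conversely, a complex matrix $X$ of rank at most $K$ within distance $s_1/2$ of $X_1$ equals $\Gamma(H)$, where $H$ is the projection of $X-X_1$ onto $T_1$.

\begin{proof}[Proof of Theorem \ref{concrete}(b)]
\emph{Inverting the measurements.} Since $T_1\subset R_{2K}$, we have $\|\A_{T_1}^+\|\le\alpha^{-1/2}$. The real and imaginary parts of $\varphi(H)$ also lie in $R_{2K}$, so $\|\A_{T_1}^+\A\varphi(H)\|\le C\|H\|^2/s_1$. By Cauchy's estimate and the contraction principle, there is $r=cs_1$ such that for complex $w\in T_1$ with $\|w\|\le r$ the equation
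\[
H+\A_{T_1}^+\A\varphi(H)=w
\]
has a unique solution $H(w)$ of norm at most $2r$, and it is holomorphic in $w$. Write $\Gamma(H(w))=X_1+w+F(w)$. Then $\|F(w)\|\le C\|w\|^2/s_1$, and the homogeneous terms of $F$ satisfy
\begin{equation}\label{taylor}
\|F_k(w)\|\le Cr(\|w\|/r)^k,\qquad k\ge2.
\end{equation}
Put $t=\|X_0-X_1\|$ and $\mu=\A_{T_1}^+\A(X_0-X_1)$, so that $\|\mu\|\le Ct$. For a small constant $c_1\le1$,
\begin{equation}\label{exact}
t\le c_1s_1\quad\Longrightarrow\quad\|\mu\|\le r/2\ \text{ and }\ X_0=X_1+\mu+F(\mu).
\end{equation}

\emph{The estimator.} Draw independent $\gamma,\gamma'\sim N(0,\nu^2I_m)$, and let $X_1$ be a best rank $K$ solution for the data $b+\gamma$. If $s_1<C_0\nu\sqrt d$, put $\tilde X=X_1$. Otherwise put
\[
w=\A_{T_1}^+(b-\gamma+i\sqrt2\gamma'-\A X_1),\qquad
\tilde X=X_1+\re\Big(w+\sum_{k=2}^DF_k(w)\Big),
\]
where $D=\lfloor c_0s_1^2/\nu^2\rfloor$. The constant $c_0$ will be small and $C_0$ large. Our estimator is $\hat X=\E[\tilde X\mid b]$.

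\emph{The error of $X_1$.} Optimality of $X_1$ gives
\[
t\le\tfrac2\alpha\sup\{\langle\ep+\gamma,\A H\rangle:H\in R_{2K},\ \|H\|\le1\}.
\]
The supremum is at most $\sqrt{2K}\sigma_1(\A^*(\ep+\gamma))$, whose mean is at most $C\nu\sqrt d$ by the usual net argument \cite{CP}. The supremum is also $\sqrt\beta$-Lipschitz in $\ep+\gamma$. By Gaussian concentration,
\begin{equation}\label{tail}
\mathbb P(t>\tau)\le e^{-c\tau^2/\nu^2},\qquad\tau\ge C\nu\sqrt d .
\end{equation}

\emph{Conditional estimates.} Condition on $b+\gamma$ and suppose that $s_1\ge C_0\nu\sqrt d$. The vector $\zeta=\ep-\gamma+i\sqrt2\gamma'$ is independent of $b+\gamma$, and its law is invariant under multiplication by unimodular scalars. Since $w=\mu+\A_{T_1}^+\zeta$, it follows that $\E F_k(w)=F_k(\mu)$. By \eqref{taylor},
\[
\|F_k(w)\|_{L^2}\le Cr\kappa_k^k,\qquad\kappa_k=C(t+\nu\sqrt{d+k})/r.
\]
For small $c_0$ and large $C_0$ we have $\kappa_k\le\frac14+Ct/r\le\frac12e^{Ct^2/r^2}$ when $k\le D$. Hence
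\begin{equation}\label{crude}
\|\tilde X-X_0\|_{L^2}\le C(t+s_1)e^{Cc_0t^2/\nu^2}.
\end{equation}
If $t\le c_1s_1$ with $c_1$ small, then $\kappa_k\le1/2$, and \eqref{exact} gives
\begin{equation}\label{fine}
\|\E\tilde X-X_0\|\le Cs_12^{-D},\qquad
\|\tilde X-X_0-\A_{T_1}^+(\ep-\gamma)\|_{L^2}\le C\,\frac{t^2+\nu^2d}{s_1}.
\end{equation}

\emph{Conclusion.} Write $\sigma=\sigma_K(X_0)$ and $t_0=\frac{c_1}2\max(\sigma,C_0\nu\sqrt d)$. On the event $t>t_0$ we have $s_1\le\sigma+t\le Ct$. By \eqref{tail} and \eqref{crude}, this event contributes at most $C\nu e^{-ct_0^2/\nu^2}$ to the $L^2$ norms of $\tilde X-X_0$ and of $\A_T^+(\ep-\gamma)$, provided $c_0$ is small and $C_0$ is large. On the event $t\le t_0$, either $\tilde X=X_1$ or \eqref{fine} applies. In both cases the conditional $L^2$ error is at most $C(t+\nu\sqrt d)$. This proves the bound on the mean squared error.

Now let $\sigma\ge2C_0\nu\sqrt d$. On the event $t\le t_0$ we have $\sigma/2\le s_1\le2\sigma$, so \eqref{fine} applies, and the bound on the bias follows. The projections onto $T_1$ and $T$ differ by at most $Ct/\sigma$ in norm, and $T_1+T\subset R_{4K}$, on which $\|\A H\|\le\sqrt{2\beta}\|H\|$. Wedin's bound
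\[
\|M^+-N^+\|\le2\max(\|M^+\|,\|N^+\|)^2\|M-N\|
\]
from \cite{Wed} therefore shows that $\A_{T_1}^+-\A_T^+$ has norm at most $Ct/\sigma$. Its rank is at most $2d$. Hence $\|\tilde X-X_0-\A_T^+(\ep-\gamma)\|_{L^2}\le C\nu^2d/\sigma$ unconditionally. Taking the expectation given $b$ finishes the proof.
\end{proof}

\section{An extremal problem in the plane}\label{sec:plane}

Write $z=x+iy$. Along a complex line of low rank matrices, $\nu^2\log\|\B\|$ is subharmonic, and by \eqref{growth} it is essentially at most $y^2/2$ after scaling. By \eqref{kernel} it cannot be negative at a matrix of lower rank for all such lines. So we ask how negative such a function can be on the real axis if it vanishes at the origin.

We call a continuous subharmonic function $u$ on $\C$ a \emph{profile} if it is even in $x$ and in $y$, is non-increasing in $|x|$, and satisfies
\[
u\le y^2/2,\qquad u\ge0\ \text{ for }|x|\le|y|,\qquad u(x)<0\ \text{ for real }x\neq0.
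\]
One profile is $(y^2-x^2)/2$. The other one we need solves an obstacle problem.

\begin{lemma}\label{finger}
Let $\Omega=\{|y|<1,\ x>\frac2\pi y\artanh y\}$ and $I=[\frac2\pi,\infty)$. There is a profile $u_*\ge-1/2$ which is harmonic in $\Omega\setminus I$, equals $y^2/2$ on $\partial\Omega$, and equals $-1/2$ on $I$.
\end{lemma}

\begin{proof}
For $w$ in the open first quadrant, let
\[
z(w)=\frac2\pi\,w\arctan\frac1w=\frac2\pi\int_0^1\frac{w^2}{w^2+t^2}\,dt .
\]
Then $\im z(w)>0$, and the boundary values are as follows.
\begin{itemize}
\item The positive real axis is mapped monotonically onto $(0,2/\pi)$.
\item For $t>1$ we have $z(it)=\frac2\pi t\artanh(1/t)$, which runs monotonically through $(2/\pi,\infty)$.
\item For $0<t<1$ we have $z(it)=\frac2\pi t\artanh t+it$.
\end{itemize}
By the argument principle, $z(\cdot)$ maps the quadrant conformally onto $\Omega^+=\Omega\cap\{y>0\}$. Let $w(z)$ be the inverse. It is $O(|z-2/\pi|^{-1/2})$ near $2/\pi$ and continuous elsewhere on the closure of $\Omega^+$. On this closure put
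\[
u_*(z)=-\re\int_0^zw(z')\,dz',\qquad\text{so that}\qquad\nabla u_*=(-\re w,\ \im w).
\]

On the curved boundary $w=iy$, so there $u_*$ and its gradient agree with those of $y^2/2$. On $I$ we have $\re w=0$, so $u_*$ is constant there, with value
\[
-\int_0^{2/\pi}w\,dx=-\int_0^\infty\Big(\frac2\pi-z(w)\Big)dw
=-\frac2\pi\int_0^1\!\!\int_0^\infty\frac{t^2}{w^2+t^2}\,dw\,dt=-\frac12 .
\]
Extend $u_*$ by $y^2/2$ to the rest of the first quadrant, and then evenly in $x$ and $y$. The result is continuous. It is $C^1$ off $\pm I$, with Laplacian $0$ or $1$, and $\partial_yu_*(x+i0)>0$ on $\pm I$. Hence it is subharmonic, and it is harmonic in $\Omega\setminus I$.

The signs of the gradient give the monotonicity, the bounds $-1/2\le u_*\le y^2/2$ and the negativity on $\R\setminus\{0\}$. Finally, $\arctan(1/w)$ lies in the fourth quadrant, so $\arg w>\arg z(w)$. Thus $\im w>\re w$ on the diagonal in $\Omega^+$, and $u_*$ increases along the diagonal. By monotonicity in $|x|$, we get $u_*\ge0$ for $|x|\le|y|$.
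\end{proof}

The next lemma says that both profiles are extremal. We write q.e.\ for ``outside a polar set''. Recall that polar subsets of the boundary may be ignored in the maximum principle for subharmonic functions that are bounded above \cite{Ran}.

\begin{lemma}\label{planar}
Let $v$ be subharmonic for $|z|<R$, with $v\le y^2/2$. Then $v(0)<0$ in each of the following cases.
\begin{itemize}
\item[(a)] $v\le-c$ q.e.\ on $[1,R)$, where $c>\pi^2/8$ and $R\ge R_0(c)$.
\item[(b)] $v(x)\le-cx^2$ q.e.\ on $(-R,R)$, where $c>1/2$ and $R>1$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Put $h=\sqrt{2c}$, $\tau=2h/\pi-1>0$ and $\tilde u(z)=h^2u_*((z+\tau)/h)$. Then $\tilde u=-c$ on $[1,\infty)$ and $\tilde u(0)<0$. For $R>4h$ consider the domain
\[
\{z\in h\Omega-\tau:\ x<R/2\}\setminus[1,\infty).
\]
It contains $0$ and lies in the strip $|y|<h$, and $v-\tilde u$ is subharmonic in it. This difference is at most $h^2$ on the end $x=R/2$, and at most $0$ q.e.\ on the rest of the boundary. Comparison with the harmonic function $2h^2e^{(x-R/2)/h}\cos(y/h)$ gives $v(0)\le\tilde u(0)+2h^2e^{-R/2h}$. This is negative for large $R$.

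(b) Take $1/2<c'<c$ and let $\tilde v=v+c'\re z^2$. For some $\kappa>0$ we have $\tilde v\le-\kappa|z|^2$ q.e.\ on both axes. Map each quarter of the unit disc onto the upper half disc by $\zeta=\pm z^2$. The harmonic function $\frac{2\kappa}\pi\im(\zeta\log(-i\zeta))$ equals $-\kappa|\zeta|$ on the diameter. Subtracting it from $\tilde v$ gives a subharmonic function which is bounded above and is at most $0$ q.e.\ on the diameter, hence at most $C|\zeta|$. Thus
\[
\tilde v(re^{i\vartheta})\le\tfrac{4\kappa}\pi r^2|\sin2\vartheta|\log r+Cr^2 .
\]
The mean over a small circle is negative, so $v(0)=\tilde v(0)<0$.
\end{proof}

\section{Lifting the lower bounds to matrices}\label{sec:lower}

We need curves in $R_K$ which start at a matrix of lower rank and reach $S_s$ as quickly as possible in measurement space. This section does not use $\beta<2\alpha$.

\begin{proof}[Proof of Theorems \ref{main}(a) and \ref{adaptive}(a)]
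Suppose that a stable family violates one of the two statements. Then either $\ex\ge c\ell^2s^2$ on $S_s$ with $c>\pi^2/8$, or $\ex(X)\ge c\ell^2\sigma_K(X)^2$ for all $X$ of rank $K$ with $c>1/2$. In the second case set $s=1$. Choose $\eta>0$ so small that $c'=c(1-\eta)^2/(1+\eta)^2$ still exceeds the critical constant. Put $s'=s/(1-\eta)$, and let $R$ be large enough for Lemma \ref{planar} with the constant $c'$.

Since $\ker\A\ne\{0\}$, \eqref{rip} forces $\min(n_1,n_2)>2K$. Let $\sum_{j=1}^{2K-1}\sigma_j\bu_j\bv_j^T$ be a singular value decomposition of a minimizer in the definition of $\ell$. Put $U=(\bu_2,\dots,\bu_K)$ and $V=(\bv_{K+1},\dots,\bv_{2K-1})$, which are empty if $K=1$. For suitable $U'$ and $V'$, the minimizer is the value at $(\bu,\bv)=(\bu_1,\bv_1)$ of
\[
H_{\bu,\bv}=\bu\bv^T+UV'^T+U'V^T .
\]
As $(\bu,\bv)$ ranges over any neighbourhood of $(\bu_1,\bv_1)$, these matrices span the whole matrix space. For $L>0$ let $X_*=LUV^T$ and
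\[
X(z)=z\bu\bv^T+L\Big(U+\frac zLU'\Big)\Big(V+\frac zLV'\Big)^T=X_*+zH_{\bu,\bv}+\frac{z^2}LU'V'^T .
\]
Then $\rank X(z)\le K$. Both $(\bu_1,U)$ and $(\bv_1,V)$ have orthonormal columns. We can therefore fix a small neighbourhood and a large $L$ such that, for $|z|\le s'R$,
\[
\sigma_K(X(x))\ge(1-\eta)|x|,\qquad\|\A(X(z)-X(x))\|\le(1+\eta)\ell|y| .
\]

Take a sequence $\nu_k\to0$. For fixed $(\bu,\bv)$ in the neighbourhood, consider the subharmonic functions
\[
v_k(z)=\frac{\nu_k^2\log\|\B_{\nu_k}(X(s'z))\|}{((1+\eta)\ell s')^2},\qquad|z|<R.
\]
By stability and \eqref{growth} with $X^\circ=X(s'x)$, we have $v_k\le y^2/2+o(1)$ uniformly. Let $v$ be the upper semi-continuous regularization of $\limsup v_k$. By the Brelot--Cartan theorem, $v$ is subharmonic (or identically $-\infty$) and equals $\limsup v_k$ q.e.\ \cite{Ran}. Our assumption on $\ex$ now shows that Lemma \ref{planar} applies, so $v(0)<0$.

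By Hartogs' lemma, the $v_k$ are eventually below a negative constant on a fixed disc around $0$. Cauchy's estimate then gives $D\B_{\nu_k}(X_*)H_{\bu,\bv}\to0$. Since the $H_{\bu,\bv}$ span the matrix space, $D\B_{\nu_k}(X_*)\to0$. This contradicts \eqref{kernel}.
\end{proof}

\section{Lifting profiles to estimators}\label{sec:upper}

We now assume that $\beta<2\alpha$ and $\ker\A\ne\{0\}$, and show that every profile gives rise to an estimator.

\begin{proposition}\label{lift}
Let $u$ be a profile and $0<\theta<1/6$. There is an efficient family with $\ex(X)\ge-(1-6\theta)\,u(\varrho(\A X))$ for all $X$ of rank $K$.
\end{proposition}

\begin{proof}[Proof of Theorems \ref{main}(b) and \ref{adaptive}(b)]
For the first, take $u(z)=h^2u_*(z/h)$ with $h=\pi\ell s/2$. It equals $-\pi^2\ell^2s^2/8$ on $[\ell s,\infty)$. For the second, take $u=(y^2-x^2)/2$. In both cases apply \eqref{rho} and choose $\theta$ small.
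\end{proof}

To prove the proposition we start from the estimator of Theorem \ref{concrete} and estimate its bias. By Section \ref{sec:entire} this cannot be done exactly. It becomes possible after multiplying the bias by an entire function $\Psi$ which vanishes suitably at the complex matrices of lower rank. The profile determines how close to $1$ such a function can be at the remaining real matrices.

\subsection{Complex matrices of low rank}

Let $R_k^\C$ be the set of complex matrices of rank at most $k$. Put $\V=\A R_K^\C$ and $Z=\A R_{K-1}^\C$, and write points of $\C^m$ as $\xi=x+iy$. The following lemma explains why the answer depends only on a distance between real matrices.

\begin{lemma}\label{complex}
The map $\A$ is bi-Lipschitz on $R_K^\C$. If $X\in R_k^\C$ with $k\le K$ and $\A X=x+iy$, then there is $X^\circ\in R_k$ with $\|x-\A X^\circ\|\le\|y\|$. In particular, $\varrho(x)\le\|y\|$ on $Z$.
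\end{lemma}

\begin{proof}
Scale so that $\alpha=1-\delta$ and $\beta=1+\delta$ with $\delta<1/3$. Split the singular value decomposition of $H\in R_{4K}$ into four parts $H_j\in R_K$. Polarization gives $|\langle\A H_i,\A H_j\rangle|\le\delta\|H_i\|\|H_j\|$ for $i\neq j$, so
\[
\|\A H\|^2\ge(1-\delta)\|H\|^2-2\delta(\|H_1\|+\|H_2\|)(\|H_3\|+\|H_4\|)\ge(1-3\delta)\|H\|^2.
\]
The real and imaginary parts of a matrix in $R_{2K}^\C$ lie in $R_{4K}$, and the first claim follows.

For the second, write $X=M+iN$ with $M,N$ real, and let $X^\circ$ be a best rank $k$ approximation of $M$. Take orthogonal projections $Q_1,Q_2$ of corank at most $k$ with $Q_1X=0$ and $\bar XQ_2=0$. Then $Q_1M=-iQ_1N$ and $MQ_2=iNQ_2$. These two identities force $Q_1NQ_2=0$. Hence
\[
\|N\|^2\ge\|Q_1N\|^2+\|NQ_2\|^2=\|Q_1M\|^2+\|MQ_2\|^2\ge2\|M-X^\circ\|^2
\]
by the Eckart--Young theorem. Both $N$ and $M-X^\circ$ lie in $R_{2K}$, so $\|\A(M-X^\circ)\|^2\le\frac\beta{2\alpha}\|\A N\|^2\le\|y\|^2$.
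\end{proof}

By the first claim $\V$ is closed, so it is an irreducible algebraic cone of dimension $d$. Likewise $Z$ is an algebraic cone of smaller dimension. The codimension $r=m-d$ of $\V$ is positive, since \eqref{rip} gives $m\ge2K\max(n_1,n_2)$. As $\A$ is injective on the tangent spaces at matrices of rank $K$, the set $\V\setminus Z$ is a manifold on which $\A^{-1}$ is holomorphic. By continuity and Riemann's extension theorem, $\A^{-1}$ is holomorphic at every regular point of $\V$.

Fix generators of the ideal of $\V$. Let $G=(G_j)$ list these generators together with the $r\times r$ minors of their Jacobian matrix. The common zeros of the $G_j$ are the singular points of $\V$, which lie in $Z$. By \L ojasiewicz's inequality, for each $\eta>0$ there are $c,M>0$ with
\begin{equation}\label{loj}
\|G(\xi)\|\ge c(1+\|\xi\|)^{-M}\qquad\text{if }\dist(\xi,Z)\ge\eta .
\end{equation}

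\subsection{Three $L^2$ theorems}

We use the following results, in which $\phi$ is plurisubharmonic on $\C^m$.

\begin{itemize}
\item[(H)] \cite[Theorem 4.4.2]{Hor}. If $\omega$ is a $\bar\partial$-closed $(0,1)$-form with $\int\|\omega\|^2e^{-\phi}<\infty$, then $\bar\partial v=\omega$ has a solution with
\[
\int|v|^2e^{-\phi}(1+\|\xi\|^2)^{-2}\le\int\|\omega\|^2e^{-\phi}.
\]
\item[(S)] \cite{Sko}. If $\Psi$ is entire and the right side below is finite, then $\Psi=\sum G_jf_j$ with entire $f_j$ such that
\[
\sum_j\int|f_j|^2\|G\|^{-2m-2}e^{-\phi}\le(m+1)\int|\Psi|^2\|G\|^{-2m-4}e^{-\phi}.
\]
\item[(OT)] \cite{Dem}. Let $\phi$ be smooth, let $W\subset\C^m$ be pseudoconvex, and let $P:W\to\C^r$ be a holomorphic submersion with zero set $Y$. If $f$ is holomorphic on $Y$ and the right side below is finite, then $f$ has a holomorphic extension $h$ to $W$ with
\[
\int_W\frac{|h|^2e^{-\phi}}{(1+\|P\|^2)^{r+1}}\le C_r\int_Y\frac{|f|^2e^{-\phi}}{\|dP_1\wedge\dots\wedge dP_r\|^2}.
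\]
\end{itemize}
The last statement is the Ohsawa--Takegoshi--Manivel theorem for the trivial bundle of rank $r$ with metric $e^{-2}(1+\|P\|^2)^{-1}$.

\subsection{Construction of the estimator}

\begin{proof}[Proof of Proposition \ref{lift}]
Put $\lambda=\nu^{-2}$ and $a=1-6\theta$. Fix $\eta>0$ until the last step, and let $\nu$ be small. The constants $c,C,M,y_0>0$ may depend on $\A,K,u,\theta,\eta$, but not on $\nu$. We write $\Pi(\xi)$ for any factor of the form $C\nu^{-M}(1+\|\xi\|)^M$.

We will repeatedly use the mean value inequality in the following form. If $f$ is holomorphic on the ball of radius $\nu^2$ around $\xi$, and the integral of $|f|^2e^{-2\lambda\phi}(1+\|\cdot\|^2)^{-M}$ is at most $C$, then
\begin{equation}\label{mean}
|f(\xi)|\le\Pi(\xi)\exp\Big(\lambda\sup_{\|\xi'-\xi\|<\nu^2}\phi(\xi')\Big).
\end{equation}

\emph{Step 1: a preliminary estimator.} Add independent Gaussian noise to $b$ so that the noise level becomes $\nu/\sqrt\theta$. Apply the estimator of Theorem \ref{concrete}(b) for that level, and average over the added noise. By Jensen's inequality this gives an efficient family $\hat X^\circ_\nu$. Its bias $\B^\circ$ is that of Theorem \ref{concrete}(b) at the level $\nu/\sqrt\theta$.

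Let $X\in R_K^\C$ with $\A X=x+iy$, and take $X^\circ$ from Lemma \ref{complex}. Then $\|\A(X-X^\circ)\|^2\le2\|y\|^2$ and $\|X-X^\circ\|\le C\|y\|$, so \eqref{growth} gives
\begin{equation}\label{B1}
\|\B^\circ(X)\|\le Ce^{\theta\lambda\|y\|^2}.
\end{equation}
We claim that, for small $y_0$,
\begin{equation}\label{B2}
\|\B^\circ(X)\|\le e^{-c\lambda}\qquad\text{if }\varrho(x)\ge\eta\text{ and }\|y\|\le y_0 .
\end{equation}
Indeed, in this case $\sqrt\beta\,\sigma_K(X^\circ)\ge\varrho(\A X^\circ)\ge\eta/2$. In the chart \eqref{chart} at $X^\circ$ we have $X=\Gamma(H_1+iH_2)$, with real $H_1,H_2$ of norm at most $Cy_0$. Consider $\B^\circ(\Gamma(H_1+zH_2))$ for $|z|\le2$. By \eqref{B1} its norm is at most $Ce^{C\lambda y_0^2}$. For real $z$ its norm is at most $e^{-c\lambda}$ by Theorem \ref{concrete}(b). Neither constant depends on $y_0$, so the two-constants theorem at $z=i$ gives \eqref{B2} when $y_0$ is small.

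\emph{Step 2: two weights.} For $p\in\R^m$ define $u_p(\xi)=u(z)$, where $z^2=(\xi-p)^T(\xi-p)$. Since $u$ is even, $u_p$ is well defined and plurisubharmonic. We have
\[
|\im z|\le\|y\|,\qquad(\re z)^2-(\im z)^2=\|x-p\|^2-\|y\|^2 .
\]
Thus $u_p\le\|y\|^2/2$ everywhere, and $u_p(\xi)\ge0$ if $\|x-p\|\le\|y\|$. Also, for $t\ge0$,
\begin{equation}\label{up}
u_p(\xi)\le\max_{|\tau|\le\|y\|}u(t+i\tau)\qquad\text{if }\|x-p\|\ge t+\|y\|.
\end{equation}
Let $\Phi$ and $\Phi'$ be the upper semi-continuous regularizations of
\[
\sup\{u_p:2\eta\le\varrho(p)\le4\eta\}\qquad\text{and}\qquad\sup\{u_p:\varrho(p)\ge2\eta\},
\]
respectively. They are plurisubharmonic, and $\Phi\le\Phi'\le\|y\|^2/2$.

Put $q(\xi)=\varrho(x)-\|y\|$. Where $q\ge2\eta$ we have $\Phi'\ge0$, by taking $p=x$. Where $2\eta\le q\le4\eta$ we even have $\Phi\ge0$. To see this, move $x$ a distance $\|y\|$ towards a nearest point of $\A R_{K-1}$. This gives a point $p$ with $\varrho(p)=q(\xi)$ and $\|x-p\|=\|y\|$. Finally, $q$ is $\sqrt2$-Lipschitz, and $q\le0$ on $Z$ by Lemma \ref{complex}. So \eqref{loj} holds where $q\ge2\eta$.

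\emph{Step 3: the multiplier.} Let $\chi$ be the piecewise linear function of $q$ which equals $1$ for $q\le2\eta$ and $0$ for $q\ge4\eta$. Apply (H) to $\omega=\bar\partial\chi$ with
\[
\phi=2a\lambda\Phi+(2m+4)\log\|G\|+M\log(1+\|\xi\|^2).
\]
By Step 2, for large $M$ the integral $\int\|\omega\|^2e^{-\phi}$ is bounded independently of $\nu$. We obtain $v$ such that $\Psi=1-\chi+v$ is entire and
\begin{equation}\label{vbound}
\int|v|^2e^{-2a\lambda\Phi}\|G\|^{-2m-4}(1+\|\xi\|^2)^{-M-2}\le C.
\end{equation}
Since $\Phi'\ge\Phi$, and $1-\chi$ is supported where $q\ge2\eta$, the same bound holds with $\Psi$ and $\Phi'$ in place of $v$ and $\Phi$.

By (S) we can therefore write $\Psi=\sum G_jf_j$. As $G$ grows polynomially, \eqref{mean} applies to each $f_j$ with $\phi=a\Phi'$. It gives
\begin{equation}\label{f1}
|f_j(\xi)|\le\Pi(\xi)e^{(1-5\theta)\lambda\|y\|^2/2}.
\end{equation}
If $\varrho(x)\le\eta$, then $\|x-p\|\ge\eta$ for every $p$ in the definition of $\Phi'$. Since $u(\eta/2)<0$, we can use \eqref{up} with $t=\eta/2$ to get, for small $y_0$,
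\begin{equation}\label{f2}
|f_j(\xi)|\le\Pi(\xi)e^{-c\lambda}\qquad\text{if }\varrho(x)\le\eta\text{ and }\|y\|\le y_0.
\end{equation}

\emph{Step 4: extension from $\V$.} For every $\xi=\A X\in\V$ we now have
\begin{equation}\label{product}
\|f_j(\xi)\B^\circ(X)\|\le\Pi(\xi)\,e^{-c\lambda}\,e^{(1-2\theta)\lambda\|y\|^2/2}.
\end{equation}
For $\|y\|\ge y_0$ this follows from \eqref{B1} and \eqref{f1}. For $\|y\|\le y_0$ it follows from \eqref{B2} and \eqref{f1} if $\varrho(x)\ge\eta$, and from \eqref{B1} and \eqref{f2} otherwise.

Suppose that $G_j$ does not vanish identically on $\V$. Then it is a Jacobian minor of some $r$ generators $P=(P_1,\dots,P_r)$. The map $P$ is a submersion on the pseudoconvex set $W=\{G_j\ne0\}$, and $\V\cap W$ is a union of components of the $d$-dimensional manifold $Y=W\cap\{P=0\}$. Define $f=G_jf_j\cdot(\B^\circ\circ\A^{-1})$ on these components and $f=0$ on the others. Apply (OT) to each entry of $f$, with
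\[
\phi=(1-2\theta)\lambda\|y\|^2+M\log(1+\|\xi\|^2).
\]
We have $|G_j|\le C\|dP_1\wedge\dots\wedge dP_r\|$, and the cone $\V$ has polynomial volume growth. So by \eqref{product}, for large $M$ the right side of (OT) is at most $e^{-c\lambda}$.

The extension is locally square integrable across $\{G_j=0\}$, and hence entire. By continuity it equals $G_jf_j\cdot(\B^\circ\circ\A^{-1})$ on all of $\V$. Summing over $j$ and using \eqref{mean}, we get an entire matrix valued function $h$ with
\[
h(\A X)=\Psi(\A X)\B^\circ(X)\ \text{ on }R_K^\C,\qquad
\|h(\xi)\|\le\Pi(\xi)\,e^{-c\lambda}\,e^{(1-\theta)\lambda\|y\|^2/2}.
\]

\emph{Step 5: the correction.} Let $\gamma\sim N(0,\nu^2I_m)$ and put $g(b)=\re\E\,h(b+i\gamma)$. The expectation converges because $1-\theta<1$, and $\|g(b)\|\le\Pi(b)e^{-c\lambda}$. The law of $\ep+i\gamma$ is invariant under multiplication by unimodular scalars, so $\E_Xg(b)=\re h(\A X)$ for $X\in R_K$. Define
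\[
\hat X_\nu=\hat X^\circ_\nu-g(b)\,\mathbf 1_{\|b\|\le1/\nu}.
\]
For small $\nu$ the correction has norm at most $\nu^2$. Uniformly on bounded subsets of $R_K$, the bias of $\hat X_\nu$ is
\[
\B_\nu(X)=(1-\re\Psi(\A X))\,\B^\circ(X)+O(e^{-c\lambda^2}).
\]

Let $\|X\|\le1/\eta$ and $\varrho(\A X)\ge5\eta$. On the ball of radius $\nu^2$ around $\A X$ we have $\chi=0$, so $v=\Psi-1$ is holomorphic there. On the same ball, \eqref{up} gives $\Phi\le u(\varrho(\A X)-5\eta)+o(1)$. By \eqref{vbound}, \eqref{mean} and \eqref{B1}, there is $\nu(\eta)>0$ such that for $\nu\le\nu(\eta)$ the correction is at most $\nu^2$ and
\[
\nu^2\log\|\B_\nu(X)\|\le a\,u(\varrho(\A X)-5\eta)+\eta
\]
for all such $X$.

Finally, let $\eta$ tend to $0$ with $\nu$, so slowly that $\nu\le\nu(\eta)$, and use no correction when $\nu$ is too large for this. The family $\hat X_\nu^\circ$ does not depend on $\eta$, so the corrected family is efficient. Every $X$ of rank $K$ has $\varrho(\A X)>0$ by \eqref{rho}, so the last estimate eventually applies to it. Since $u$ is continuous, $\ex(X)\ge-a\,u(\varrho(\A X))$.
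\end{proof}

\end{document}
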